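# Derivative-free constrained global optimization without knowing the metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

DIRECT-type methods need no Lipschitz constant, but their cells fix a metric in advance. Their guarantees deteriorate when the near-optimal sets are thin and oblique, as those of an exact penalty function typically are. We give a parameter-free randomized algorithm that adapts to the unknown shape of these sets, using only comparisons of exact function values.

Suppose that $J$ nested convex sets, each of half the volume of the previous one, lead to the required accuracy. Suppose also that each fills at least a fraction $1/R$ of the smallest sublevel set containing it. In fixed dimension $n\ge2$, and up to logarithmic factors, the algorithm reaches the last set with high probability in $O(JR^{7/4})$ evaluations. For $n=2,3$ the bound improves to $JR^{1+o(1)}$, and this exponent is optimal. The same holds in every dimension in which the Kakeya conjecture, in its form for tubes, is true. Conversely, exponent one implies a case of the tube doubling conjecture. On smooth constrained problems with finitely many nondegenerate global minimizers, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ evaluations, up to powers of $\log\log(1/\varepsilon)$ and with a problem-dependent constant.

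**Keywords.** Global optimization, derivative-free optimization, exact penalty functions, ill-conditioning, Kakeya conjecture

## 1 Introduction

We study the number of function evaluations needed to solve globally the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad l\le x\le u, \tag{1}$$

where $x\in\mathbb R^n$, $n\ge2$, the bounds $l<u$ are finite, and $f,g,h$ are continuous. The functions can be evaluated exactly, and nothing else is known about them.

Di Pillo, Liuzzi, Lucidi, Piccialli and Rinaldi [8] extend the DIRECT algorithm [12] to Problem (1). Their sharper convergence results require only a Lipschitz estimate at a global minimizer. They observe that ill-conditioning severely slows DIRECT-type methods, and they add local searches to compensate. This raises the question of whether the global search itself can be made insensitive to conditioning.

The quantitative theory known to us keeps the geometry fixed. When the norm and the Lipschitz constant are given, the cost of certified optimization is governed by the volumes of the sublevel sets [2, 23]. AdaLIPO [17] estimates the constant in a given norm. SOO [18] and SequOOL [3] adapt to unknown local smoothness, but their bounds count the near-optimal cells of a prescribed partition.

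Constraints make this restriction serious. Near a nondegenerate solution, the $\varepsilon$-optimal set of an exact penalty function has width $\varepsilon$ across the active constraints and $\sqrt\varepsilon$ along them. Covering it takes polynomially many cubes of side $\varepsilon$. This is a form of the cluster problem [13].

Other approaches avoid a metric under stronger assumptions. Pure adaptive search [22] presupposes that sublevel sets can be sampled. The methods of [4, 15] need convexity or star-convexity, and the ranking approach [16] needs a model class for the entire sublevel sets. Our algorithm is closest in spirit to the heuristic MultiNest [10], which samples from enlarged ellipsoids fitted to good points.

We assume only that each sublevel set has a convex part of relative volume at least $1/R$, and that these parts are nested. Their shapes are unknown and may change with the level. The rest of each sublevel set is arbitrary. If $J$ halvings of volume are required, we prove the following, up to logarithmic factors and constants depending on $n$.

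(i) One algorithm needs at most $JR^{7/4}$ evaluations in every dimension.

(ii) It needs $JR^{1+o(1)}$ evaluations if the Kakeya estimate holds in $\mathbb R^n$, as it does for $n=2,3$. It needs $JR$ evaluations in every dimension if the convex parts are hyperintervals, whatever their side ratios.

(iii) Every algorithm needs $JR$ evaluations in the worst case, provided $J\ge\log_2R$. Exponent one for general convex parts implies an estimate of Kakeya type.

For general convex parts and $n\ge4$, we do not determine the optimal exponent. We show that it lies in $[1,7/4]$.

Section 2 describes the algorithm and reduces its analysis to a volume estimate. Section 3 proves the estimates and the main theorem. Section 4 contains the lower bounds, Section 5 treats Problem (1), and Section 6 concludes.

We end with some notation. We write $|A|$ for volume and $\#A$ for cardinality. The hyperinterval $\mathcal D=\{x:l\le x\le u\}$ is scaled so that $|\mathcal D|=1$, and all sublevel sets are taken in $\mathcal D$. Problem (1) is assumed feasible, with optimal value $f^*$. As in [8], infeasibility is measured by

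$$w(x)=\|(\max\{0,g(x)\},h(x))\|.$$

If $T$ is a simplex or a hyperinterval, $aT$ is its dilation by the factor $a$ about its centroid. The positive constants $c,C$ may change from line to line. Outside Section 5 they depend only on $n$ and, where it appears, on an exponent $\gamma$.

## 2 The covering approach

Until Section 5 we minimize a continuous function $\varphi$ on $\mathcal D$, with minimum value $\varphi^*$.

**Definition 1** *Let $R\ge1$ and $J\ge1$. An $(R,J)$-chain for $\varphi$ is a sequence of compact convex sets $\mathcal D=K_0\supseteq K_1\supseteq\dots\supseteq K_J$ such that*

$$|K_j|\ge2^{-j}\quad(0\le j\le J),\qquad \big|\{\varphi\le\max_{K_j}\varphi\}\big|\le R\,2^{-j}\quad(0\le j<J).$$

The goal is to evaluate a point of $K_J$. The algorithm is given neither the chain nor $R$ and $J$.

We may assume that $|K_j|=2^{-j}$. Indeed, first shrink $K_J$ homothetically to volume $2^{-J}$. Then, for $j=J-1,\dots,1$, replace $K_j$ by a Minkowski combination $(1-t)K_{j+1}+tK_j$ of volume $2^{-j}$. The result is an $(R,J)$-chain, and hyperintervals remain hyperintervals.

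### 2.1 Exploiting a convex majorant

A Lipschitz estimate at a minimizer has the form $\varphi\le\varphi^*+L\|x-x^*\|$. Any convex majorant can play the same role.

**Proposition 1** *Let $q$ be convex and continuous on $\mathcal D$, with $\min q=0$ and $\varphi\le\varphi^*+q$. For $0<\varepsilon<\max q$, put*

$$R=\sup_{r\ge\varepsilon}\frac{|\{\varphi\le\varphi^*+r\}|}{|\{q\le r\}|}. \tag{2}$$

*Then $\varphi$ has an $(R,J)$-chain with $J\le1+n\log_2(\max q/\varepsilon)$ and $\varphi\le\varphi^*+\varepsilon$ on $K_J$.*

**Proof.** Let $V(r)=|\{q\le r\}|$. Convexity gives $V(r)\le V(r')\le(r'/r)^nV(r)$ for $0<r\le r'$. Hence $V$ is continuous, and $J=\lceil\log_2(1/V(\varepsilon))\rceil$ satisfies the stated bound. For $j<J$, choose $r_j>\varepsilon$ with $V(r_j)=2^{-j}$ and put $K_j=\{q\le r_j\}$. Put $K_J=\{q\le\varepsilon\}$. The conditions of Definition 1 follow from (2). $\square$

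For example, $q$ may be any seminorm of $x-x^*$, or may grow at different rates in different unknown directions. Our bounds apply to the best such $q$.

### 2.2 The algorithm

The algorithm uses two constants that depend only on $n$.

**Proposition 2** *There is $\sigma\in(0,1)$ such that the following hold for every convex body $K\subset\mathbb R^n$, with $\lambda=1+(n+1)/\sigma$.*

*i) With probability at least $\sigma$, $n+1$ independent uniform points of $K$ span a simplex of volume at least $\sigma|K|$.*

*ii) If $T\subseteq K$ is a simplex and $|T|\ge\sigma|K|$, then $K\subseteq\lambda T$. The same holds if $T$ and $K$ are both hyperintervals.*

**Proof.** Point i). By John's theorem we may assume $B\subseteq K\subseteq nB$, where $B$ is the unit ball. Fix $n+1$ small balls in $B$ such that any choice of one point from each spans a simplex of volume at least $c$. The points fall in the respective balls with probability at least $c$.

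Point ii). Up to sign, a barycentric coordinate of $x\in K$ is the volume of a simplex contained in $K$, divided by $|T|$. Its absolute value is therefore at most $1/\sigma$. The simplex $\lambda T$ consists of the points whose coordinates are all at least $(1-\lambda)/(n+1)=-1/\sigma$. For hyperintervals, each side of $T$ is at least $\sigma$ times the corresponding side of $K$, and $\lambda\ge2/\sigma$. $\square$

The scheme below comes in two types. In the first, the *cell* of $n+1$ points is their convex hull. In the second, it is the smallest hyperinterval containing them. As in [3], the scales are visited in order and a limited budget is spent on each.

> **Covering Procedure $(M,N)$**
>
> **Step 0:** Set $U_0=\mathcal D$ and $j=1$.
>
> **Step 1:** Set $v=2^{-j}$. Evaluate $\varphi$ at $N$ independent uniform points of $U_{j-1}$.
>
> **Step 2:** Call the cell $T$ of $n+1$ of these points a *candidate* if $T\subseteq U_{j-1}$ and $\sigma v\le|T|\le v$. Its *score* is the largest value of $\varphi$ at those of the $N$ points that lie in $T$.
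>
> **Step 3:** Sort the candidates by increasing score. Retain the longest initial segment for which $|\bigcup\lambda T|\le Mv$.
>
> **Step 4:** Set $U_j=\mathcal D\cap\bigcup\lambda T$, the union being over the retained candidates. If there are none, set $U_j=\mathcal D$. Increase $j$ by one and go to Step 1.

The parameters are removed by interleaving.

> **Covering Algorithm**
>
> List the Covering Procedures of both types, with $M\le N$ powers of two, in order of increasing $N$. Perform the $t$-th evaluation of the $i$-th procedure at time $i^2t$.

Since $\sum i^{-2}<2$, at most $2i^2t$ evaluations are made by time $i^2t$. Interleaving therefore slows the procedure $(M,N)$ by a factor of at most $C\ln^4(2N)$.

Each $U_j$ is a union of at most $N^{n+1}$ polytopes. For fixed $n$, the containment tests, volume computations and sampling can be done on the arrangement of their facet hyperplanes, in a number of real arithmetic operations polynomial in $N$.

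The analysis depends on how much a union of cells can grow when every cell is dilated.

**Definition 2** *For a given cell type, $H(R,\eta,Q)$ is the supremum of $|\bigcup_{T\in\mathcal T}\lambda T|$ over all families $\mathcal T$ of at most $Q$ cells for which there is a Borel set $E$ with*

$$|E|\le R,\qquad \sigma\le|T|\le1,\qquad |T\setminus E|\le\eta\qquad(T\in\mathcal T). \tag{3}$$

**Proposition 3** *Let $\varphi$ have an $(R,J)$-chain, consisting of hyperintervals if the second cell type is used. Let $\beta,\eta\in(0,1)$, and suppose that*

$$M\ge\max\{1,H(R,\eta,N^{n+1})\},\qquad N\ge C\,\frac M\eta\,\ln\frac{2NJ}{\beta}, \tag{4}$$

*with $C$ sufficiently large. With probability at least $1-\beta$, the Covering Procedure evaluates a point of $K_J$ within $JN$ evaluations.*

**Proof.** Assume $|K_j|=2^{-j}$ for all $j$. Suppose that at the start of iteration $j\le J$ we have

$$K_{j-1}\subseteq U_{j-1},\qquad |U_{j-1}|\le2Mv. \tag{5}$$

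This is true for $j=1$. We condition on the earlier iterations and put $t_j=\max_{K_j}\varphi$.

Each new point lies in $K_j$ with probability at least $1/(2M)$. By Chernoff's bound, at least $N/(4M)$ points do so, except with probability $e^{-N/(16M)}$. Given their indices, these points are independent and uniform in $K_j$. Split them into groups of $n+1$. By Proposition 2, except with probability $(1-\sigma)^{\lfloor N/(4M(n+1))\rfloor}$, some group has a cell $T^*$ with

$$\sigma v\le|T^*|,\qquad T^*\subseteq K_j\subseteq\lambda T^*.$$

This cell is a candidate of score at most $t_j$. If $j=J$, a point of $K_J$ has now been evaluated.

Let $j<J$ and $E=\{\varphi\le t_j\}$, so that $|E|\le Rv$. Fix $n+1$ indices and condition on the corresponding points. Suppose their cell $T$ is a candidate with $|T\setminus E|>\eta v$. Its score can be at most $t_j$ only if all the other points miss $T\setminus E$. Hence, except with probability

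$$N^{n+1}\exp\big(-(N-n-1)\eta/(2M)\big),$$

every candidate of score at most $t_j$ satisfies $|T\setminus E|\le\eta v$. This is the random sampling argument of [6].

These candidates form an initial segment in Step 3. By Definition 2 and scaling, their dilates have a union of volume at most $Mv$. They are therefore all retained, including $T^*$, and (5) holds at the next iteration.

By (4), each of the three exceptional probabilities is at most $\beta/(3J)$. Summing over $j$ completes the proof. $\square$

## 3 Volume of the retained region

For cubes, a covering lemma gives $H\le CR$. Thin cells with different orientations behave differently: as in Besicovitch's construction, they can overlap heavily while their dilates do not.

### 3.1 Estimates in every dimension

We use three known results.

* **Strong maximal theorem** [11]. The maximal operator over all hyperintervals is bounded on $L^2(\mathbb R^n)$.
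* **Sums and differences** [14]. Let $G$ be a finite set of pairs $(a,b)$ in $\mathbb R^n\times\mathbb R^n$. If each of $a$, $b$, $a+b$, $a+2b$ takes at most $Z$ values on $G$, then $a-b$ takes at most $Z^{7/4}$ values.
* **Mean value theorem** [19]. For a Haar-random lattice $\Gamma\subset\mathbb R^n$ of covolume one and an integrable $F\ge0$, we have $\mathbb E\sum_{z\in\Gamma\setminus\{0\}}F(z)=\int F$.

Let $\xi$ be uniform on $\mathbb R^n/\Gamma$, let $A$ be a bounded Borel set, and put $Z=\#(A\cap(\xi+\Gamma))$. Given $\Gamma$, the mean of $Z$ is $|A|$ and its second moment is $\sum_{z\in\Gamma}|A\cap(A-z)|$. The mean value theorem and the Cauchy–Schwarz inequality give

$$\mathbb EZ=|A|,\qquad \mathbb EZ^2=|A|+|A|^2,\qquad \mathbb P(Z>0)\ge\frac{|A|}{1+|A|}. \tag{6}$$

Sum-difference estimates were introduced into the Kakeya problem by Bourgain [5]. The random lattice allows us to apply one to cells of all shapes at once.

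**Proposition 4** *Let $\eta_0=2^{-n-3}\sigma$. For all $R,Q\ge1$:*

*i) $H(R,\eta_0,Q)\le CR$ for hyperintervals;*

*ii) $H(R,\eta_0,Q)\le CR^{7/4}$ for simplices.*

**Proof.** Let $\mathcal T$ and $E$ satisfy (3), and put $X=\bigcup\lambda T$. We may assume that $E$ is bounded.

Point i). The set $E$ has density at least $\lambda^{-n}/2$ in each $\lambda T$. Apply the strong maximal theorem and Chebyshev's inequality to the indicator function of $E$.

Point ii). Put $I=\{0,3,4,6\}$. Choose an integer $k>6$, depending only on $n$, such that the numbers $s_i=k/(k-i)$ satisfy

$$0\le s_i-1\le\frac1{2(n\lambda+1)}\qquad(i\in I).$$

For $x\in X$ define

$$A_x=\{d\in\mathbb R^n:\ x+s_id\in E\ \text{ for all } i\in I\}.$$

We first bound $|A_x|$ from below. Let $x\in\lambda T$, and temporarily put the origin at the centroid of $T$, so that $-T\subseteq nT$. For $\zeta\in\frac12T$ we have

$$x+s_i(\zeta-x)=\zeta+(s_i-1)(\zeta-x)\in T.$$

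If $\zeta$ is uniform in $\frac12T$, this point is uniform on a subset of $T$ of volume at least $2^{-n}\sigma$. It lies outside $E$ with probability at most $1/8$. All four points thus lie in $E$ with probability at least $1/2$, and so $|A_x|\ge2^{-n-1}\sigma$.

Take a random lattice $\Gamma$ and independent uniform shifts $\xi,\xi'$. For each $x\in X\cap(\xi+\Gamma)$, choose one $d\in A_x\cap(\xi'+\Gamma)$ if there is one. Let $W$ be the number of pairs $(x,d)$ chosen. Averaging first over $\xi$ and then using (6), we obtain

$$\mathbb EW=\int_X\mathbb P\big(A_x\cap(\xi'+\Gamma)\ne\emptyset\big)\,dx\ge c|X|. \tag{7}$$

For each chosen pair put $\pi_i=(k-i)x+kd$. Then $\pi_i$ belongs to

$$\{(k-i)e:e\in E\}\cap\big((k-i)\xi+k\xi'+\Gamma\big).$$

Let $Z_i$ be the cardinality of this set. The shift $(k-i)\xi+k\xi'$ is uniform, so (6) gives $\mathbb EZ_i^2\le CR^2$.

With $a=\pi_0$ and $b=\pi_6$ we have

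$$a+b=2\pi_3,\qquad a+2b=3\pi_4,\qquad a-b=6x.$$

The last expression takes $W$ distinct values. Therefore $W\le(\sum_iZ_i)^{7/4}$, and Jensen's inequality gives $\mathbb EW\le CR^{7/4}$. Comparison with (7) proves the claim. $\square$

### 3.2 Exploiting the Kakeya estimate

For $b,y\in\mathbb R^{n-1}$, an interval $I$ and $\delta>0$, define the tube

$$P_I^\delta(b,y)=\{(b+\tau y+z,\tau):\ \tau\in I,\ z\in\mathbb R^{n-1},\ \|z\|_\infty\le\delta\}.$$

We use the Kakeya conjecture in the following form.

**(K$_n$)** *For every $\gamma>0$ there is $c>0$ such that, for all $\delta\in(0,1]$, all $\delta$-separated $Y\subseteq[0,1]^{n-1}$ and all maps $b:Y\to\mathbb R^{n-1}$,*

$$\Big|\bigcup_{y\in Y}P^\delta_{[0,1]}(b(y),y)\Big|\ge c\,\delta^{\gamma}\,\delta^{n-1}\#Y.$$

This is the usual volume estimate for tubes with separated directions, written in coordinates. It holds for $n=2$ by Córdoba [7], and for $n=3$ by Wang and Zahl [21].

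We also use the projective involution

$$\Psi(a,s)=(a/s,\,1/s),\qquad a\in\mathbb R^{n-1},\ s>0,$$

whose Jacobian has absolute value $s^{-n-1}$. It exchanges the slope and the intercept of a line. Its use in passing from Kakeya to Nikodym estimates is known; see [20].

We first treat simplices of controlled shape.

**Proposition 5** *Assume (K$_n$). For every $\gamma>0$ there are $c,C>0$ with the following property. Let $\Lambda\ge2$, and let $\mathcal T$ be a finite family of simplices. Suppose each has diameter at most $\Lambda$ and contains the cube of half-side $1/\Lambda$ about its centroid. If a Borel set $E$ satisfies $|T\setminus E|\le c\Lambda^{-\gamma}|T|$ for all $T\in\mathcal T$, then*

$$\Big|\bigcup_{T\in\mathcal T}\lambda T\Big|\le C\Lambda^\gamma|E|.$$

**Proof.** Put

$$\eta=\max_T\frac{|T\setminus E|}{|T|},\qquad \delta=\frac1{16\Lambda},\qquad \kappa=\frac1{2(n(\lambda+1)+1)}.$$

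Let $X$ be the set of points of $\delta\mathbb Z^n$ in $\bigcup(\lambda+1)T$. A grid point nearest to a point of $\lambda T$ lies in $(\lambda+1)T$. It therefore suffices to bound $\delta^n\#X$.

*A tube for each point.* Fix $x\in X$ and $T$ with $x\in(\lambda+1)T$. As in Proposition 4,

$$x+s(\zeta-x)+z\in T\qquad\text{if }\ \zeta\in\tfrac14T,\quad 1\le s\le1+\kappa,\quad \|z\|_\infty\le\delta.$$

Let $\zeta$ be uniform in $\frac14T$. For fixed $s$ and $z$, this point lies outside $E$ with probability at most $4^n\eta$. Moreover, $\|\zeta-x\|_\infty<\delta$ has probability at most $4^{-n}$.

By Markov's inequality we can therefore choose $d=\zeta-x$ with $\delta\le\|d\|_\infty\le C\Lambda$ such that, for each $i=1,\dots,n$,

$$\mathbb P(x+sd+z\notin E)\le2n4^n\eta. \tag{8}$$

Here $s$ is uniform in $[1,1+\kappa]$, and $z$ is uniform in $\{\|z\|_\infty\le\delta,\ z_i=0\}$.

Let $a$ be the number of the form $\delta(1+\kappa/3)^k$, $k\ge0$, with

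$$\|d\|_\infty\le a<(1+\kappa/3)\|d\|_\infty .$$

Classify the points of $X$ by $a$, and by the index and sign of a coordinate of $d$ of largest absolute value. There are at most $C\ln\Lambda$ classes.

Fix a class, say one with $d_n=\|d\|_\infty$. Rescale space by $1/a$, keeping the same names for the sets. The grid spacing becomes $\delta'=\delta/a\in[c\Lambda^{-2},1]$. Write $x=(y,x_n)$ and $d/d_n=(\theta,1)$, and put

$$P_x=(0,x_n)+P^{\delta'}_{[1,1+\kappa/3]}(y,\theta).$$

The interval $[a,(1+\kappa/3)a]$ is contained in $[d_n,(1+\kappa)d_n]$ and makes up at least a third of it. Hence (8) gives

$$|P_x\setminus E|\le C\eta\,\delta'^{\,n-1}. \tag{9}$$

*Counting the points.* Tile space by unit cubes. Let $Y$ be the set of points of the class that lie in one cube $B$ and have one given height $x_n$. After a translation, $x_n=0$ and the vectors $y$ form a $\delta'$-separated subset of $[0,1]^{n-1}$.

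The set $\Psi(P_x)$ contains $P^{\delta'/2}_{[1-\alpha,1]}(\theta,y)$, where $\alpha=1-(1+\kappa/3)^{-1}\le1/2$. After a common translation and a dilation by $1/\alpha$, these sets contain tubes over $[0,1]$ of half-width $\delta'$ and slopes $y$. The map $\Psi$ does not increase volume on $\{s\ge1\}$. Thus (K$_n$), with exponent $\gamma/4$, yields

$$\Big|\bigcup_{x\in Y}P_x\Big|\ge c\Lambda^{-\gamma/2}\delta'^{\,n-1}\#Y.$$

If the constant in the hypothesis is small enough, (9) shows that the parts outside $E$ account for at most half of the right-hand side. All these tubes lie in $7B$, so

$$\delta'^{\,n-1}\#Y\le C\Lambda^{\gamma/2}|E\cap7B|.$$

Sum over the at most $2/\delta'$ heights in $B$, and then over the cubes. Undoing the rescaling and summing over the classes gives

$$\delta^n\#X\le C\Lambda^{\gamma/2}\ln\Lambda\;|E|\le C\Lambda^\gamma|E|.\qquad\square$$

The algorithm produces simplices of arbitrary eccentricity, so the dependence on $\Lambda$ must be removed. The reason this is possible is that simplices of comparable volume and very different shapes barely intersect.

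**Proposition 6** *Assume (K$_n$). For every $\gamma>0$ there are $c,C>0$ such that, for simplices and all $R\ge1$, $Q\ge2$,*

$$H(R,\,cQ^{-\gamma},\,Q)\le CQ^{2\gamma}R.$$

**Proof.** Let $\mathcal T$ and $E$ satisfy (3). Call $T,T'\in\mathcal T$ *adjacent* if $|T\cap T'|\ge Q^{-2}$.

In that case, by Proposition 2, $T\cap T'$ contains a simplex $T''$ of volume at least $\sigma Q^{-2}$. Points of $T$ have barycentric coordinates of absolute value at most $Q^2/\sigma$ with respect to $T''$. Since $T''\subseteq T'$, their coordinates with respect to $T'$ have absolute value at most $(n+1)Q^2/\sigma$.

Fix $T_0\in\mathcal T$, and apply a volume-preserving affine map that makes $T_0$ regular. Iterating the preceding bound shows that every simplex within graph distance $r\ge1$ of $T_0$ has diameter at most $Q^{Cr}$. The distance from the centroid of $T$ to a facet of area $A$ is $n|T|/((n+1)A)$, and $|T|\ge\sigma$. These simplices therefore satisfy the shape assumptions of Proposition 5 with $\Lambda=Q^{C_1r}$, where $C_1$ depends only on $n$.

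We now decompose the graph by ball growing, as in [1]. For a nonempty subfamily $\mathcal G$ put

$$\mu(\mathcal G)=\Big|\bigcup_{T\in\mathcal G}\lambda T\Big|\in[\sigma,\lambda^nQ].$$

Choose a vertex, and let $\mathcal B_r$ be the ball of radius $r$ about it. In view of the range of $\mu$, there is $r\le r_0$, with $r_0\ge1$ depending only on $n$ and $\gamma$, such that

$$\mu(\mathcal B_{r+1})\le Q^\gamma\mu(\mathcal B_r).$$

Keep $\mathcal B_r$ as a group, delete $\mathcal B_{r+1}$, and repeat in the remaining graph. The resulting groups $\mathcal G_i$ have no edges between them, and

$$\mu(\mathcal T)\le Q^\gamma\sum_i\mu(\mathcal G_i).$$

Put $E_i=E\cap\bigcup_{T\in\mathcal G_i}T$. Apply Proposition 5 to each group, in its own affine coordinates, with $\Lambda=Q^{C_1r_0}$ and exponent $\gamma/(C_1r_0)$. If $\eta\le cQ^{-\gamma}$ with $c$ small, we obtain $\mu(\mathcal G_i)\le CQ^\gamma|E_i|$.

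Finally, simplices in different groups intersect in volume less than $Q^{-2}$. Hence

$$\sum_i|E_i|\le|E|+\sum_{i<i'}|E_i\cap E_{i'}|\le R+1.$$

The three estimates together prove the claim. $\square$

We can now state the main result.

**Theorem 1** *Let $n\ge2$, and let the continuous function $\varphi$ have an $(R,J)$-chain. Let $\beta\in(0,1)$ and $\ell=\ln(4RJ/\beta)$. With probability at least $1-\beta$, the Covering Algorithm evaluates a point of $K_J$ within the following number of evaluations:*

*i) $CJR^{7/4}\ell^5$, in every dimension;*

*ii) $C_\gamma JR^{1+\gamma}\ell^5$ for any $\gamma>0$, if (K$_n$) holds, and in particular if $n\in\{2,3\}$;*

*iii) $CJR\,\ell^5$, in every dimension, if the sets $K_j$ are hyperintervals.*

*The constants depend only on $n$ and, in ii), on $\gamma$. The algorithm depends only on $\mathcal D$.*

**Proof.** Points i) and iii). By Proposition 4, condition (4) holds with $\eta=\eta_0$ for powers of two $M\le N\le CM\ell$. Here $M\le CR^{7/4}$ for simplices and $M\le CR$ for hyperintervals. Proposition 3 gives $JN$ evaluations, and interleaving multiplies this number by at most $C\ell^4$.

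Point ii). We may assume $\gamma\le1$. Apply Proposition 6 with $Q=N^{n+1}$ and a small exponent $\gamma'$. Then (4) can be met as soon as

$$N\ge CR\,N^{3(n+1)\gamma'}\ln(2NJ/\beta).$$

If $\gamma'$ is small enough in terms of $\gamma$ and $n$, this holds for a power of two $N\le C(R\ell)^{1+\gamma/2}$. The total number of evaluations is at most $CJN\ln^4(2N)\le CJ(R\ell)^{1+\gamma}$. $\square$

## 4 Lower bounds

The exponent of $R$ in points ii) and iii) cannot be lowered, and the factor $J$ is needed.

**Proposition 7** *Let $R\ge4^n$ and $J\ge\log_2R$. Consider a randomized algorithm, which may know $R$ and $J$ and may use numerical function values. Suppose that, for every continuous $\varphi$ with an $(R,J)$-chain of cubes in $\mathcal D=[0,1]^n$, it evaluates a point with $\varphi\le\max_{K_J}\varphi$ within $t$ evaluations, with probability at least $2/3$. Then*

$$t\ge c\,\frac{JR}{\ln R}.$$

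**Proof.** Choose a power of two $k\ge2$ with $(2k)^n\le R<(4k)^n$. Put $s=n\log_2(2k)$ and $r=\lfloor J/s\rfloor$.

Let $B_0=\mathcal D$. For $i=1,\dots,r$, divide $B_{i-1}$ into $k^n$ equal cubes, choose one of them, $C_i$, uniformly at random, and put $B_i=\frac12C_i$. Let $\psi_i$ be a continuous $[0,1]$-valued function, determined by $C_i$, that equals one exactly on $B_i$ and vanishes outside the interior of $C_i$. Put $\varphi=-\sum_i\psi_i$.

We have $\{\varphi\le-i\}=B_i$ and $|B_i|=2^{-is}$. Thus $K_j=B_{\lfloor j/s\rfloor}$ defines an $(R,J)$-chain, and the algorithm must reach $B_r$.

Say that $C_i$ is found at the first evaluation in its interior. Once $C_{i-1}$ is found, each evaluation tests at most one of the $k^n$ possibilities for $C_i$. This includes the evaluation that found $C_{i-1}$. Conditionally on the earlier stages, finding $C_i$ therefore takes at least $k^n/2$ further evaluations with probability at least $1/2$.

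With probability at least $1/2$, this happens at $r/2$ or more stages. Hence $t\ge rk^n/4\ge cJR/\ln R$. $\square$

The next result shows that no algorithm can attain exponent one unless an estimate of Kakeya type is true. Its conclusion is the case of the tube doubling conjecture (see [21]) in which the prolongations of the tubes are disjoint.

**Proposition 8** *Fix $n\ge2$. Suppose that for every $\gamma>0$ some algorithm has the following property, for some constant $C$. For every continuous $\varphi$ on a cube with an $(R,J)$-chain, it evaluates a point with $\varphi\le\max_{K_J}\varphi$ within $CR^{1+\gamma}J^C$ evaluations, with probability at least $2/3$.*

*Then for every $\gamma>0$ there is $c>0$ such that the following holds for all $\delta\in(0,1]$. If $b_i,y_i\in[0,1]^{n-1}$, $i=1,\dots,k$, and the tubes $P^\delta_{[1,2]}(b_i,y_i)$ are pairwise disjoint, then*

$$\Big|\bigcup_iP^\delta_{[0,1]}(b_i,y_i)\Big|\ge c\,\delta^\gamma k\delta^{n-1}.$$

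**Proof.** Suppose not. Then, for some $\gamma_0\in(0,1)$ and arbitrarily small $\delta$, there is such a family whose union over $[0,1]$ has volume at most $\delta^{\gamma_0}k\delta^{n-1}$. Disjointness gives $k\delta^{n-1}\le C$.

Put $L=\delta^{-\gamma_0/(n+2)}$, and consider the *needles* $P^{\delta/2}_{[1/2,L]}(y_i,b_i)$. The part of a needle over $[1/2,1]$ is its *tip*, and the part over $[1,L]$ is its *stem*. The map $\Psi$ sends the $i$-th tip into $P^\delta_{[1,2]}(b_i,y_i)$ and the $i$-th stem into $P^\delta_{[0,1]}(b_i,y_i)$. Hence the tips are disjoint, and the union of the stems has volume at most

$$L^{n+1}\delta^{\gamma_0}k\delta^{n-1}=k\delta^{n-1}/L.$$

Take $\lceil L^n/(k\delta^{n-1})\rceil$ copies of this configuration, translated by independent uniform vectors in $[0,L]^n$. They contain $W$ needles in all, where $W$ is of order $L^n\delta^{1-n}$. They lie in a cube $\mathcal D$ of side $CL$, whose volume we leave unnormalized.

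A given cube of the $\delta$-grid meets a tip of a given copy with probability at most $Ck\delta^{n-1}/L^n$. By Chernoff's bound and a union bound, we can fix the translations so that each grid cube meets tips from at most $C\ln(1/\delta)$ copies. For sufficiently small $\iota>0$, every point then lies in the $\iota$-neighborhoods of at most $C\ln(1/\delta)$ tips.

Let $E$ be the union of all stems, so that $|E|\le W\delta^{n-1}/L$. For a needle $P$, let $K$ be the concentric half-size copy of its tip. Let $\psi_P$ be continuous, $[0,1]$-valued, supported in the tip and equal to one on $K$. Define

$$\varphi_0=\min\{1,\operatorname{dist}(\cdot,E)/\iota\},\qquad \varphi_P=\min\{1,\operatorname{dist}(\cdot,E\cup P)/\iota\}-\psi_P.$$

Let $K_j$ be the smallest of $\mathcal D\supset P\supset K$ that has volume at least $2^{-j}|\mathcal D|$, and stop when $K$ is reached. Since $\{\varphi_P\le0\}=E\cup P$, this is an $(R,J)$-chain for $\varphi_P$ after normalization, with

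$$R\le\max\Big\{\frac{|\mathcal D|}{|P|},\frac{|E\cup P|}{|K|}\Big\}\le C\,\frac WL,\qquad J\le C\ln\frac1\delta.$$

The functions $\varphi_P$ and $\varphi_0$ agree outside the $\iota$-neighborhood of the tip of $P$, and the algorithm must enter that neighborhood. A run of $t$ evaluations on $\varphi_0$ enters at most $Ct\ln(1/\delta)$ such neighborhoods. Averaging over $P$ shows that success with probability $2/3$ requires $t\ge cW/\ln(1/\delta)$.

Both $W$ and $L$ are of the order of fixed positive powers of $1/\delta$. For sufficiently small $\gamma$, this contradicts $t\le CR^{1+\gamma}J^C$ as $\delta\to0$. $\square$

## 5 General constrained problems

We return to Problem (1). Following the exact penalty approach of [9], put

$$\varphi_\rho=f+\rho w.$$

A point is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $w(x)\le\varepsilon$.

> **Covering Algorithm for constrained problems**
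>
> **Step 1:** Run the Covering Algorithm on $\varphi_{2^i}$ for $i=1,2,\dots$, performing the $t$-th evaluation of the $i$-th run at time $i^2t$.
>
> **Step 2:** When asked for an answer at tolerance $\varepsilon$, return an evaluated point of least objective value among those with $w\le\varepsilon$.

Once an $\varepsilon$-solution has been evaluated, the answer is an $\varepsilon$-solution. In this section, constants may depend on the problem.

**Assumption 1** *Problem (1) has finitely many global minimizers. Near each of them $f,g,h$ are twice continuously differentiable. Each satisfies the linear independence constraint qualification, strict complementarity and the second-order sufficient condition, with the bounds counted among the inequalities.*

**Proposition 9** *Let $\beta\in(0,1)$.*

*i) Let $2^i\ge1+(f^*-\min_{\mathcal D}f)/\varepsilon$. Suppose that $\varphi_{2^i}$ has an $(R,J)$-chain with $\varphi_{2^i}\le f^*+\varepsilon$ on $K_J$. With probability at least $1-\beta$, an $\varepsilon$-solution is found within $2i^2$ times the applicable bound of Theorem 1.*

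*ii) Under Assumption 1 there is a constant $C$, independent of $\varepsilon\in(0,1/4)$ and $\beta$, such that with probability at least $1-\beta$ an $\varepsilon$-solution is found within*

$$C\,\ln\frac1\varepsilon\,\Big(\ln\frac{2\ln(1/\varepsilon)}{\beta}\Big)^5$$

*evaluations.*

**Proof.** Point i). On $K_J$ we have $f\le f^*+\varepsilon$ and $2^iw\le f^*+\varepsilon-\min_{\mathcal D}f\le2^i\varepsilon$. The claim follows from Theorem 1 and the interleaving bound.

Point ii). Fix a global minimizer $x^*$ and put $d=x-x^*$. Let $\chi$ be the vector of the $a$ constraints active at $x^*$, including equalities and bounds. Let $A$ be its Jacobian at $x^*$ and $\nu$ the vector of multipliers, and put $\mathcal L=f+\nu^\top\chi$.

An active inequality with $\chi_k(x)\le0$ contributes $\nu_k|\chi_k(x)|$ to $-\nu^\top\chi(x)$, and $\nu_k>0$. For $x\in\mathcal D$, every other component of $\chi(x)$ is at most $w(x)$ in absolute value. Hence, for large fixed $\rho$ and $x\in\mathcal D$ near $x^*$,

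$$c\|\chi(x)\|\le\rho w(x)-\nu^\top\chi(x)\le C\|\chi(x)\|. \tag{10}$$

The second-order condition and Taylor's formula give

$$c\|d\|^2-C\|Ad\|^2\le\mathcal L(x)-f^*\le C\|d\|^2,\qquad \|\chi(x)-Ad\|\le C\|d\|^2. \tag{11}$$

Add (10) to the first estimate in (11). For the lower bound, first decrease the constant in (10), so that the error from replacing $\chi(x)$ by $Ad$ is absorbed by $c\|d\|^2$. Then shrink the neighborhood, so that $C\|Ad\|^2$ is absorbed by the term in $\|Ad\|$. We obtain

$$c\,q_{x^*}(x)\le\varphi_\rho(x)-f^*\le C\,q_{x^*}(x),\qquad q_{x^*}(x)=\|Ad\|+\|d\|^2. \tag{12}$$

The lower bound persists on the same neighborhood when $\rho$ increases. Outside these neighborhoods of the global minimizers, every feasible point has $f>f^*$. By compactness there is $\rho_0$ such that $\varphi_\rho\ge f^*+c$ there for all $\rho\ge\rho_0$. Fix $\rho=2^i\ge\rho_0+1$. Then $\min\varphi_\rho=f^*$ and $\varphi_\rho\ge f^*+w$. In particular, every point with $\varphi_\rho\le f^*+\varepsilon$ is an $\varepsilon$-solution.

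The rows of $A$ are independent, so the components of $Ad$ can be completed to a linear coordinate system. Near $x^*$, the set $\mathcal D$ is described by sign conditions on some of these components. Thus $|\{q_{x^*}\le r\}|$ is of order $r^{(n+a)/2}$ as $r\to0$.

Choose a global minimizer with the least $a$, and let $q$ be a large multiple of $q_{x^*}$. Then $q$ is convex and $\varphi_\rho\le f^*+q$ on $\mathcal D$. By (12), applied at all the minimizers, the ratio in (2) is bounded for small $r$. For $r$ bounded away from zero, its denominator is bounded below. Proposition 1 therefore gives chains with $R\le C$ and $J\le C\ln(1/\varepsilon)$. Point i) of Theorem 1 completes the proof. $\square$

This calculation shows what adaptation to shape gains. Suppose the minimizer is unique and $0<a<n$. A majorant that depends only on $\|x-x^*\|$ must grow at least linearly near $x^*$. The ratio (2) is then at least of order $\varepsilon^{-(n-a)/2}$. With the majorant in (12), it is bounded.

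A suitable local method also converges rapidly under Assumption 1, once it is started close enough to a solution. Theorem 1 requires neither smoothness nor such a starting point, and it bounds the global and local phases together.

## 6 Conclusions

In fixed dimension, a global search can compete with every convex majorant of the objective at a minimizer, without knowing any of them. Its cost is polynomial in the volume ratio $R$ and nearly linear in the number $J$ of scales. It has no further dependence on conditioning. The exponent of $R$ is optimal for $n=2,3$, and in every dimension for chains of hyperintervals.

For general convex chains and $n\ge4$, the optimal exponent lies between $1$ and $7/4$. The estimate (K$_n$) makes it one, and Proposition 8 shows that a tube doubling estimate is necessary for this.

The results concern evaluation counts only. The constants grow very rapidly with $n$, the geometric computations are expensive, and we have made no numerical experiments. The algorithm also provides no stopping certificate. A cheaper way of selecting the retained cells would be the first step towards a practical method.
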